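# Download Cost of Zero-Error Private Updating from High-Rate Coded Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a user who holds an outdated copy of one of $K$ messages and must update it, in one round and with zero error, without revealing its index to any of $N$ non-colluding databases. For replicated storage, Herren, Arafa and Banawan bound the download below by $\bar L/C$, where $\bar L$ is the entropy of the change and $C$ is the private information retrieval (PIR) capacity. We ask whether this benchmark can be met when the messages are stored with an $[N,k]$ MDS code. For $k>N/2$ we prove two stronger lower bounds, which cover nonlinear schemes and queries that depend on the outdated copy. First, as $K\to\infty$ with the message size fixed, $\bar L$ must be replaced by the redundancy of a code that corrects the change. For Hamming changes over large fields, under a divisibility condition, syndrome decoding is then optimal and costs up to twice the benchmark. Second, suppose the user must also never be misled by a larger change than expected. Then, in fixed characteristic and for every $K\ge2$, a constant fraction of the whole message must be downloaded. On the other hand, for fixed $K$ and message length in symbols, and under the same divisibility condition, we attain $(1+o(1))\bar L/C$ over large prime fields, including this extra guarantee.

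## I. Introduction

In private information retrieval (PIR) [1], a user downloads one of $K$ messages from $N$ databases while hiding its index from each of them. Sun and Jafar [2] found the capacity for replicated databases. Banawan and Ulukus [3] extended it to storage by an $[N,k]$ MDS code:

$$C=\left(1+\rho+\dots+\rho^{K-1}\right)^{-1},\qquad \rho=k/N. \tag{1}$$

Often the user already has an old version of the desired message. Herren, Arafa and Banawan [4] formalized this as *private updating*, in which the two versions differ in at most $f$ positions. Let $\bar L$ be the logarithm of the number of possible changes. For replicated databases they give the lower bound $\bar L/C$, and they propose retrieving a syndrome of the message by PIR. A cache-aided extension appears in [5]. The recent work [6] treats related correlation models with replicated storage and leaves coded storage open.

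A syndrome is as long as the redundancy of an error-correcting code, which can be about $2\bar L$. (It is asserted in [4] that redundancy $\lceil\bar L\rceil$ always suffices, but the Gilbert–Varshamov condition is applied there in the wrong direction. Length $7$ and $f=2$ would need a binary $[7,2,5]$ code, which does not exist.) Without privacy, lower bounds with this factor of two are known for encoders that do not see the old version [7], [8]. They do not apply to private updating, because the queries may depend on the old version and may jointly determine it. With two replicated databases, this freedom easily removes the factor of two (Remark 1).

In this paper, we show that the answer changes under MDS storage with $k>N/2$, that is, with storage overhead below two. We also study *verified* updating, in which the user must never accept a wrong message, even if the assumed bound on the change turns out to be false. We obtain three results for one-round, zero-error schemes.

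1. If $k>N/2$ and $K\to\infty$ with everything else fixed, no scheme beats the redundancy of the best code divided by $C$. In this limit, verified updating costs at least the full message size divided by $C$.
2. If $k>N/2$ and the characteristic is fixed, verified updating costs a constant fraction of the message for every $K\ge2$. For testing whether a long message is unchanged under single parity-check storage, our constant is tight within a factor $K$.
3. If the field is prime and grows while the other parameters are fixed, and $N-k$ divides $f$, a verified scheme attains $(1+o(1))\bar L/C$. Hence the limits of many messages and of large fields do not commute when $k>N/2$.

Our tools come from additive combinatorics. The first converse uses the generalized von Neumann inequality [9], and the idea of extracting a linear sketch from the large Fourier coefficients of a protocol, as in [10]. The second uses the polynomial method for cap sets [11], [12]. Alman and Błasiok [13] applied the related slice rank to multiparty communication under a promise. In our problem the answer functions may be chosen jointly for the very message being tested, so we need a pointwise form of the method. The schemes use Behrend's construction [14], applied to equality testing in [15], [16], and the sum-free sets of [17], [18]. We randomize these tests so that they are perfectly private.

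## II. System Model

Let $q=p^s$ with $p$ prime, and let $\mathcal C$ be a linear $[N,k]$ MDS code over $\mathbb F_q$, with $1\le k<N$. A message consists of $L$ *stripes* of $k$ symbols. We identify each stripe with its codeword, so the message space is $\mathcal W=\mathcal C^L$. The $n$th *share* of $w\in\mathcal W$ is the vector $w_n\in\mathcal G=\mathbb F_q^L$ of the $n$th coordinates of its stripes. There are $K\ge2$ independent uniform messages $W_1,\dots,W_K$, and database $n$ stores

$$X_n=(W_{1,n},\dots,W_{K,n})\in\mathcal X=\mathcal G^K .$$

The user knows an index $\theta$ and an outdated copy $\hat W_\theta$, where

$$W_\theta=\hat W_\theta+E .$$

The change $E$ is uniform on a known nonempty set $\mathcal B\subseteq\mathcal W$. The copy, the change and the other messages are independent. We put $\bar L=\log|\mathcal B|$, with logarithms to base $2$. The main example is the set $\mathcal B_f$ of words with at most $f$ nonzero stripes, for which

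$$fk\log q\le \bar L\le fk\log q+\log\binom Lf. \tag{2}$$

The setting of [4] is $k=1$, $q=2$, $\mathcal B=\mathcal B_f$.

The user generates finite-valued queries $Q_1,\dots,Q_N$ from $\theta$, $\hat W_\theta$ and private randomness. Database $n$ returns an arbitrary function $A_n$ of $(Q_n,X_n)$. The decoder is a function of $\theta$, $\hat W_\theta$, the queries and the answers. We require:

- *Privacy:* for every $n$, the law of $(Q_n,X_n)$ does not depend on $\theta$.
- *Correctness:* the decoder outputs $W_\theta$ with probability one.

Unlike [4], we leave $\hat W_\theta$ out of the privacy constraint, since a database does not observe it. Our schemes have the stronger property that each $Q_n$ is independent of $(\theta,\hat W_\theta,W_{1:K})$.

A scheme is *verified* if it also satisfies:

- *Verification:* for every $(\theta,\hat W_\theta,Q_{1:N})$ of positive probability and every library in $\mathcal W^K$, the decoder outputs either $W_\theta$ or a failure symbol $\bot$.

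Thus a verified scheme may give up when the change lies outside $\mathcal B$, but it may not err. For $\mathcal B=\{0\}$, it tests whether the copy is current.

The download cost is

$$D=\sum_{n=1}^N H(A_n\mid Q_n).$$

Lower bounds on $D$ also hold for the cost $\sum_n H(A_n)$ of [4]. We write $D^*$ for the infimum of $D$ over all schemes, and $D^*_{\rm v}\ge D^*$ for its infimum over verified schemes.

## III. Main Results

Let $\alpha$ be the largest number of pairwise disjoint translates of $\mathcal B$ in $\mathcal W$, and let

$$R=\log(|\mathcal W|/\alpha)\ \ge\ \bar L .$$

This is the least redundancy of a code, linear or not, that corrects every change in $\mathcal B$.

**Theorem 1.** *Fix $\mathcal C$ with $k>N/2$, and fix $L$ and $\mathcal B$. Then*

$$\liminf_{K\to\infty}D^*\ge\frac{R}{1-\rho},\qquad \liminf_{K\to\infty}D^*_{\rm v}\ge\frac{\log|\mathcal W|}{1-\rho}. \tag{3}$$

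For the next result, define

$$\psi(\lambda)=\log\Big(\frac1p\sum_{i=0}^{p-1}2^{\lambda i}\Big),\qquad \gamma_p(\rho)=\sup_{\lambda\ge0}\big\{\lambda\rho(p-1)-\psi(\lambda)\big\}.$$

For $\rho>1/2$, Hoeffding's lemma gives $\gamma_p(\rho)\ge2(\rho-\frac12)^2\log e$ for every $p$. Also $\gamma_2(\rho)=1-H_b(\rho)$, where $H_b$ is the binary entropy function.

**Theorem 2.** *Let $k>N/2$. For every $K\ge2$, $L$ and $\mathcal B$,*

$$D^*_{\rm v}\ \ge\ NsL\,\gamma_p(\rho)\ =\ \frac{\gamma_p(\rho)}{\rho\log p}\,\log|\mathcal W|. \tag{4}$$

*If moreover $k=N-1$ and $\mathcal B=\{0\}$, then*

$$D^*_{\rm v}\le K\left(NsL\,\gamma_p(\rho)+O_{N,p}\big(\sqrt{sL}\big)\right). \tag{5}$$

**Theorem 3.** *Let $\mathcal B=\mathcal B_f$, where $q\ge L\ge f$ and $N-k$ divides $f$. For every $k<N$ and $K\ge2$,*

$$\frac{\bar L}{C}\le D^*\le D^*_{\rm v}\le\frac{\bar L}{C}+c_kKL\left(s+\sqrt{\log q}\right), \tag{6}$$

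*where $c_k=(k+1)(2\log(k+1)+3)$.*

**Corollary 1.** *Let $k>N/2$ and $\mathcal B=\mathcal B_f$, where $q\ge L\ge2f>0$ and $N-k$ divides $f$. Then*

$$\lim_{K\to\infty}D^*=\frac{2fk\log q}{1-\rho},$$

*and syndrome decoding attains this limit. For fixed $N,k,L,f$ and any MDS codes over prime fields $\mathbb F_p$,*

$$\lim_{p\to\infty}\lim_{K\to\infty}\frac{D^*}{\bar L/C}=2,\qquad \lim_{K\to\infty}\lim_{p\to\infty}\frac{D^*}{\bar L/C}=1 .$$

The lower bounds are proved in Section IV. The upper bounds and the corollary are proved in Section V.

**Remark 1.** The hypothesis $k>N/2$ cannot be relaxed to $k\ge N/2$. Take $N=2$ and $k=1$, and use the masking idea of [1]. Database 1 receives independent uniform tables $u_j:\mathcal W\to\mathbb Z_{|\mathcal B|+1}$, one per message. Database 2 receives the same tables, except that the user adds to $u_\theta$ a table that numbers the elements of $\hat W_\theta+\mathcal B$ from $1$ to $|\mathcal B|$ and vanishes elsewhere. Each database returns the sum of its table entries at $W_1,\dots,W_K$, and the user subtracts the answers. This is a verified scheme of cost at most $2\log(|\mathcal B|+1)$, for all $K$ and $L$.

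**Remark 2.** In [4], the outdated copy stops being useful when half of the bits may change. Consider instead binary single parity-check storage with $N\ge3$, messages of $\ell=kL$ bits, and at most $f$ bit flips. If $f\ge\ell/4$, the Plotkin bound gives $\alpha\le\ell+1$. By Theorem 1, the cost as $K\to\infty$ is at least $N(\ell-\log(\ell+1))$, while retrieval from scratch costs at most $N\ell$. Almost all of the benefit is therefore gone at one quarter.

**Remark 3.** For a $[3,2]$ code in characteristic $2$, (4) says that confirming that a copy is current costs more than $12\%$ of the message. The dependence on $p$ in (4) also has the right order. Under the hypotheses of Theorem 3, if $k>N/2$ and $s\ge\log p$, then (4) and (6) give

$$D^*_{\rm v}=\Theta\left(\bar L+\frac{\log|\mathcal W|}{\log p}\right),$$

with constants depending only on $N$ and $K$.

## IV. Proof of Main Results: Converse

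### A. Consequences of Privacy

**Lemma 1 (Query independence).** *Each $Q_n$ is independent of $X_n$, and its law does not depend on $\theta$.*

**Proof:** The pair $(Q_n,W_\theta)$ is independent of the other messages. Hence the conditional law of $Q_n$ given $X_n=x$ depends only on block $\theta$ of $x$. By privacy, it is the same function of $x$ for $\theta=1$ and $\theta=2$. It is therefore constant in $x$. ∎

The next lemma is the first inequality of (6). It follows the inductions of [3], [4].

**Lemma 2 (Entropy bound).** *Every scheme has $D\ge\bar L/C$.*

**Proof:** Let $d_j=\sum_nH(A_n\mid Q_n,W_{1,n},\dots,W_{j,n})$. By privacy, $d_j$ does not depend on $\theta$. Also $d_0=D$ and $d_K=0$.

Take $\theta=j$ and $V=(Q_{1:N},\hat W_j,W_{1:j-1})$. Correctness gives

$$d_{j-1}\ge H(A_{1:N}\mid V)=\bar L+H(A_{1:N}\mid V,W_j).$$

Given $(V,W_j)$, the messages $W_{j+1:K}$ are still uniform. Thus any $k$ answers are conditionally independent, and $H(A_n\mid V,W_j)$ is the $n$th term of $d_j$. Averaging over sets of $k$ databases yields $d_{j-1}\ge\bar L+\rho d_j$. Iterating proves the lemma. ∎

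### B. Many Messages

To prove Theorem 1, we first show that each database may be assumed to see only a linear sketch of its storage. We then build an error-correcting code from the answers of any $N-k$ databases.

For a function $F$ on a finite abelian group and a character $\chi$, write $\widehat F(\chi)=\mathbb E_xF(x)\overline{\chi(x)}$. The following is a special case of the generalized von Neumann inequality [9].

**Lemma 3 (Counting lemma).** *Let $k>N/2$, and let $Y_1,\dots,Y_N$ be the shares of a uniform element of $\mathcal C^\ell$. For any $F_1,\dots,F_N:\mathbb F_q^\ell\to[-1,1]$ and any $n$,*

$$\Big|\mathbb E\prod_{i=1}^NF_i(Y_i)\Big|\le\max_\chi|\widehat{F_n}(\chi)|.$$

**Proof:** Since $N-1\le2(k-1)$, we can split $[N]\setminus\{n\}$ into sets $J',J''$ of size at most $k-1$. By the MDS property there are codewords $c',c''$ with $c'_n=c''_n=1$ such that $c'$ vanishes on $J''$ and $c''$ vanishes on $J'$.

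Replace each $Y_i$ by $Y_i+c'_iy'+c''_iy''$, where $y',y''\in\mathbb F_q^\ell$ are independent and uniform. This preserves the joint law. For fixed $Y$, the average over $y',y''$ has the form

$$\mathbb E\,F_n(Y_n+y'+y'')F'(y')F''(y'')=\sum_\chi\widehat{F_n}(\chi)\,\chi(Y_n)\,\widehat{F'}(\bar\chi)\,\widehat{F''}(\bar\chi),$$

where $|F'|,|F''|\le1$. The Cauchy–Schwarz inequality and Parseval's identity finish the proof. ∎

Fix $\delta>0$ such that $\eta=N|\mathcal G|\delta<1$. A query $Q_n$ determines an answer function $g_n$ on $\mathcal X$. Let $h_n$ be the entropy of $g_n$ at a uniform input, and let $h=\sum_nh_n$. By Lemma 1, $D=\mathbb Eh$.

Let $F_{n,a}$ be the indicator of $\{g_n=a\}$. Call $\chi$ *heavy* if $|\widehat{F_{n,a}}(\chi)|>\delta$ for some $a$. Since $\sum_a\sum_\chi|\widehat{F_{n,a}}(\chi)|^2=1$, there are at most $\delta^{-2}$ heavy characters. Let $\Lambda_n$ be the group they generate, and let $U_n\le\mathcal X$ be their common kernel.

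We say that $Q_n$ *exposes* index $j$ if $\Lambda_n$ contains a nontrivial character that depends only on block $j$. Such characters for distinct $j$ are linearly independent in the dual group, viewed as a vector space over $\mathbb F_p$. Hence $Q_n$ exposes at most $\delta^{-2}$ indices. Draw $\theta$ uniformly. Each $Q_n$ is independent of $\theta$, so

$$\Pr[\text{some query exposes }\theta]\le\frac{N}{\delta^2K}. \tag{7}$$

For the next two lemmas, fix a realization of $(\theta,\hat W_\theta,Q_{1:N})$ of positive probability in which $\theta$ is not exposed. Let $P_w$ be the law of $(g_n(X_n))_n$ when $W_\theta=w$ and the other messages are uniform. Let $\tilde P_w$ be the law of $(g_n(X_n+u_n))_n$ in the same experiment, where the $u_n\in U_n$ are independent and uniform.

**Lemma 4 (Smoothing lemma).** *For every $w$ and every answer tuple $a$, $|P_w(a)-\tilde P_w(a)|\le\eta$.*

**Proof:** Write $F_n=F_{n,a_n}$ and $\tilde F_n(x)=\mathbb E_{u\in U_n}F_n(x+u)$. This averaging keeps the Fourier coefficients in $\Lambda_n$ and deletes the others. So every coefficient of $F_n-\tilde F_n$ has modulus at most $\delta$.

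Now fix block $\theta$ to $w_n$. Each coefficient of the restricted difference is a sum of $|\mathcal G|$ of the original coefficients, each multiplied by a phase. Its modulus is thus at most $|\mathcal G|\delta$. Replace $F_n$ by $\tilde F_n$ in $P_w(a)=\mathbb E\prod_nF_n(X_n)$, one factor at a time. By Lemma 3 with $\ell=L(K-1)$, each replacement changes the value by at most $|\mathcal G|\delta$. ∎

We treat both bounds in (3) together. For an ordinary scheme, set $\mathcal D=(\mathcal B-\mathcal B)\setminus\{0\}$ and $R_0=R$. For a verified scheme, set $\mathcal D=\mathcal W\setminus\{0\}$ and $R_0=\log|\mathcal W|$. In both cases:

(i) A subset of $\mathcal W$ with no difference in $\mathcal D$ has at most $2^{-R_0}|\mathcal W|$ elements.

(ii) Every element of $\mathcal D$ equals $w-w'$ for some $w,w'$ such that $P_w$ and $P_{w'}$ have disjoint supports.

For (ii), in the ordinary case choose $w,w'\in\hat W_\theta+\mathcal B$ and use correctness. In the verified case choose $w\in\hat W_\theta+\mathcal B$. The decoder outputs $w$ on the support of $P_w$, and verification forbids this output on the support of $P_{w'}$.

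**Lemma 5 (Coloring lemma).** *Let $\zeta=\sqrt\eta+2h/\log(1/\eta)$. For every set $J$ of $N-k$ databases,*

$$\sum_{n\in J}h_n\ge\left(1-|\mathcal W|^2\zeta\right)R_0 .$$

**Proof:** Let $\mathcal X_0\le\mathcal X$ consist of the vectors whose block $\theta$ is zero. As $\theta$ is not exposed, no nontrivial character is trivial on both $U_n$ and $\mathcal X_0$. Hence $U_n+\mathcal X_0=\mathcal X$.

Let $\mathcal Z\le\mathcal X^N$ be the group of tuples $(x_n+u_n)_n$, where $(x_n)_n$ is the storage of a library with $W_\theta=0$, and $u_n\in U_n$. By the MDS property, any $k$ of the $x_n$ range freely over $\mathcal X_0$. Therefore $\mathcal Z$ projects onto $\mathcal X^k$ on any $k$ coordinates.

Let $\iota(w)\in\mathcal X^N$ be the storage of the library with $W_\theta=w$ and all other messages zero. The complement of $J$ has $k$ elements, so the coset $\iota(w)+\mathcal Z$ has a representative that vanishes outside $J$. Choose such representatives on an $\mathbb F_p$-basis of $\mathcal W$ and extend linearly. This gives an additive map $\phi$ such that

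$$\phi(w)\in\iota(w)+\mathcal Z,\qquad \phi_n(w)=0\quad(n\notin J).$$

Let $Z$ be uniform on $\mathcal Z$. Then $(g_n(Z_n+\phi_n(w)))_{n\in[N]}$ has law $\tilde P_w$. Each $Z_n$ is uniform, so $H(\tilde P_w)\le h$. Define a random coloring of $\mathcal W$ by

$$\Phi(w)=\big(g_n(Z_n+\phi_n(w))\big)_{n\in J}.$$

Take $w,w'$ as in (ii). The answers outside $J$ do not involve $w$. Hence $\Phi(w)=\Phi(w')$ implies that the two complete answer tuples agree. By (ii) and Lemma 4,

$$\Pr[\Phi(w)=\Phi(w')]\le\sum_a\min\{\tilde P_w(a),\tilde P_{w'}(a)\}\le\sum_a\min\{\tilde P_w(a),\eta\}\le\zeta. \tag{8}$$

For the last step, at most $\eta^{-1/2}$ tuples have probability at least $\sqrt\eta$, and they contribute at most $\sqrt\eta$. The other tuples have total probability at most $2h/\log(1/\eta)$, by Markov's inequality applied to $-\log\tilde P_w(a)$.

Since $|J|\le k$, the vector $Z_J$ is uniform on $\mathcal X^J$. The probability on the left of (8) therefore depends only on $w-w'$. So it is at most $\zeta$ for *all* pairs with difference in $\mathcal D$, wherever they lie relative to $\hat W_\theta$. By a union bound and (i), with probability at least $1-|\mathcal W|^2\zeta$, every color class has at most $2^{-R_0}|\mathcal W|$ elements.

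Finally, let $V$ be uniform on $\mathcal W$ and independent of $Z$. Then

$$\sum_{n\in J}h_n\ge H(\Phi(V))\ge H(\Phi(V)\mid Z)\ge\left(1-|\mathcal W|^2\zeta\right)R_0. \qquad ∎$$

**Proof of Theorem 1:** Let $\zeta_0=\sqrt\eta+2NR_0/\log(1/\eta)$. This does not depend on $K$ and tends to zero with $\delta$. Take $\delta$ small enough that $|\mathcal W|^2\zeta_0<1$. Whenever $\theta$ is not exposed,

$$(1-\rho)h\ge\left(1-|\mathcal W|^2\zeta_0\right)R_0 .$$

This is immediate if $h>NR_0$. Otherwise $\zeta\le\zeta_0$, and it follows by averaging Lemma 5 over $J$. Together with (7), it gives

$$D\ge\left(1-\frac N{\delta^2K}\right)\left(1-|\mathcal W|^2\zeta_0\right)\frac{R_0}{1-\rho}. \tag{9}$$

Let $K\to\infty$ and then $\delta\to0$. ∎

### C. Verified Updating with Any Number of Messages

Identify $\mathcal G$ with $\mathbb F_p^m$, where $m=sL$. Every function $\mathbb F_p^m\to\mathbb F_p$ is a unique linear combination of *reduced* monomials, those with every exponent below $p$. For $x\in S\subseteq\mathbb F_p^m$, let $d(S,x)$ be the least degree of a polynomial that vanishes outside $S$ and is nonzero at $x$.

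**Lemma 6 (Degree lemma).** *For every random variable $Y$ with values in $S$ and every $\lambda\ge0$,*

$$m\log p-H(Y)\ge\lambda\,\mathbb E\,d(S,Y)-m\psi(\lambda).$$

**Proof:** Let $S_{\ge j}=\{x\in S:d(S,x)\ge j\}$, and let $M_j$ be the number of reduced monomials of degree at least $j$. Suppose $|S_{\ge j}|>M_j$. By counting dimensions, some nonzero function supported on $S_{\ge j}$ has all $M_j$ of these coefficients equal to zero. At a point $x$ where this function is nonzero we get $d(S,x)<j$, a contradiction.

Thus $|S_{\ge j}|\le M_j$ for all $j\ge0$. Since $2^{\lambda j}$ is nondecreasing in $j$, summation by parts gives

$$\sum_{x\in S}2^{\lambda d(S,x)}\le\sum_{\mu\text{ reduced}}2^{\lambda\deg\mu}=p^m2^{m\psi(\lambda)}.$$

By Jensen's inequality, $H(Y)+\lambda\,\mathbb E\,d(S,Y)$ is at most the logarithm of the left side. ∎

**Proof of (4):** Take $\theta=1$, and let $T_n=(Q_n,A_n,W_{2,n},\dots,W_{K,n})$. Let $S_n\subseteq\mathcal G$ be the set of values of the first share that are consistent with $T_n$, meaning that they produce the answer $A_n$. It contains $W_{1,n}$.

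Suppose $w\in\mathcal W$ has $w_n\in S_n$ for all $n$. Replacing $W_1$ by $w$ changes no answer, so the decoder still outputs $W_1$. Verification forces $w=W_1$.

For each $n$, choose a polynomial $\Pi_n$ attaining $d(S_n,W_{1,n})$. Shares are linear functions of the message, so $w\mapsto\prod_n\Pi_n(w_n)$ is a polynomial on $\mathcal W\cong\mathbb F_p^{km}$ of degree at most $\sum_n\deg\Pi_n$. It is nonzero at exactly one point. Every polynomial of degree below $km(p-1)$ sums to zero over $\mathbb F_p^{km}$. Hence

$$\sum_nd(S_n,W_{1,n})\ge km(p-1). \tag{10}$$

By Lemma 1, $W_{1,n}$ is uniform given $Q_n$ and the other shares at database $n$. Using this, and then Lemma 6 conditionally on $T_n$, we get

$$H(A_n\mid Q_n)\ge I(W_{1,n};T_n)\ge\lambda\,\mathbb E\,d(S_n,W_{1,n})-m\psi(\lambda). \tag{11}$$

Summing over $n$ and using (10) gives $D\ge Nm\big(\lambda\rho(p-1)-\psi(\lambda)\big)$. Now optimize over $\lambda$. ∎

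**Remark 4.** Multiround schemes, which are suggested in [4], can lower this bound by at most a factor $N$. Here privacy means that each database's transcript and storage have a joint law that does not depend on $\theta$. Put the whole transcript of database $n$ into $T_n$. Then (10) and the second inequality of (11) still hold. So some $n$ has $I(W_{1,n};T_n)\ge m\gamma_p(\rho)$ when $\theta=1$, and by privacy also when $\theta=2$. In the latter case, $T_n$ is a function of all the answers together with the user's randomness, $\hat W_2$ and $W_{2:K}$. The last three are jointly independent of $W_1$. The answers therefore have joint entropy at least $m\gamma_p(\rho)$.

## V. Proof of Main Results: Achievability

We use the following result of Zhu, Yan, Qi and Tang [19, Theorem 1]. If $N-k$ divides $r$, then one of $K$ MDS-coded messages of $r$ stripes can be retrieved privately, with zero error, at an expected download of $rk\log q/C$ bits. The queries are independent of the messages, and each query determines the length of its answer.

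For $r\le L\le q$, let $\mathsf H_r$ be an $r\times L$ Vandermonde matrix over $\mathbb F_q$ with distinct nodes. Any $r$ of its columns are independent. The syndrome $\mathsf H_rW_j$ consists of $r$ stripes, and database $n$ can compute its share $\mathsf H_rW_{j,n}$. When $N-k$ divides $r$, the user can thus obtain

$$\mathsf H_rE=\mathsf H_rW_\theta-\mathsf H_r\hat W_\theta\quad\text{at cost at most}\quad rk\log q/C. \tag{12}$$

Syndrome decoding takes $r=2f$. If the changed stripes can be located by other means, $r=f$ is enough.

### A. Example: $N=3$, $k=2$, $L=2$, and $f=1$

Let $q=p$, and let the three symbols of each stripe sum to zero. Syndrome decoding retrieves both stripes and saves nothing. We retrieve only their sum, which halves the cost. It remains to learn which stripe changed.

Consider a stripe $(x_1,x_2,x_3)$ with old value $(\hat x_1,\hat x_2,\hat x_3)$. The user picks a uniform $u$ and sends $u-\hat x_n$ to database $n$. The database forms $y_n=x_n-\hat x_n+u$, so that $y_1+y_2+y_3=3u$. Behrend's construction colors $\mathbb F_p$ with $2^{O(\sqrt{\log p})}$ colors so that every monochromatic solution of this equation is constant. Each database returns the color of $y_n$. The stripe is unchanged exactly when all three colors equal that of $u$.

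The databases perform this test on both stripes of every message, since they do not know $\theta$. This adds $O(K\sqrt{\log p})$ bits.

### B. The General Scheme

Let $t=k+1$. We need the following version of the construction in [14].

**Lemma 7 (Behrend coloring).** *There is a coloring $\beta$ of $\mathbb F_q$ whose number of colors has logarithm at most $(2\log t+3)(s+\sqrt{\log q})$, with the following property. If $\sum_{n=1}^t(y_n-u)=0$ and $\beta(y_1)=\dots=\beta(y_t)=\beta(u)$, then $y_1=\dots=y_t=u$.*

**Proof:** Let $r=\lceil\sqrt{(\log p)/s}\,\rceil$ and $b=\lceil p^{1/r}\rceil$. Using an $\mathbb F_p$-basis, represent $y\in\mathbb F_q$ by $s$ integers in $[0,p)$. Write each of them with $r$ digits in base $b$. This gives a digit vector $v(y)\in\mathbb Z^{sr}$. The color of $y$ records:

- $\lfloor tz/p\rfloor$ for each of the $s$ integers $z$;
- $\lfloor tz'/b\rfloor$ for each of the $sr$ digits $z'$;
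- the squared norm $\|v(y)\|^2$.

Suppose the hypothesis holds. In each of the $s$ coordinates, the $t$ differences have modulus below $p/t$ and sum to zero modulo $p$. So they sum to zero as integers. In each digit position, the sum of the $t$ digit differences has modulus below $b$. Within a coordinate, the lowest nonzero such sum would have to be divisible by $b$, so all of them vanish. Thus $\sum_n(v(y_n)-v(u))=0$, and

$$\sum_n\|v(y_n)-v(u)\|^2=\sum_n\|v(y_n)\|^2-t\|v(u)\|^2=0 .$$

There are at most $t^{s(r+1)}srb^2$ colors. The stated bound follows from $sr\le s+\sqrt{\log q}$ and $\log b\le1+\sqrt{\log q}$. ∎

**Proof of Theorem 3:** By Lemma 2, only the last inequality remains. The MDS property gives nonzero $\kappa_1,\dots,\kappa_t$ such that $\sum_{n\le t}\kappa_nc_n=0$ for all $c\in\mathcal C$. The user draws a uniform $u\in\mathbb F_q^L$ and sends

$$z_n=u-\kappa_n\hat W_{\theta,n}$$

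to database $n$, for $n\le t$. For every message $j$, this database returns the colors of the $L$ entries of $\kappa_nW_{j,n}+z_n$. In the same round, with independent randomness, the user runs (12) with $r=f$.

Each $z_n$ is uniform whatever the values of $\theta$, $\hat W_\theta$ and the messages. So the scheme is private.

For $j=\theta$, the colored vectors are $u+\kappa_nE_n$, and $\sum_{n\le t}\kappa_nE_n=0$. By Lemma 7, the $t$ colors at stripe $i$ all equal $\beta(u_i)$ exactly when that stripe is unchanged. This holds for every $E\in\mathcal W$. If more than $f$ stripes changed, the user outputs $\bot$. Otherwise their positions and $\mathsf H_fE$ determine $E$. Hence the scheme is correct and verified.

The syndrome costs at most $fk\log q/C\le\bar L/C$, by (2). The $tKL$ colors cost at most $c_kKL(s+\sqrt{\log q})$. ∎

**Proof of Corollary 1:** The Singleton bound gives $\alpha\le q^{k(L-2f)}$, so $R\ge2fk\log q$. The bound of Theorem 1 is therefore met by (12) with $r=2f$, since $C\to1-\rho$. The first iterated limit now follows from (2). The second follows from (2) and (6) with $s=1$. ∎

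### C. Single Parity-Check Storage

It remains to prove (5). Here $k=N-1$ and $N\ge3$. After rescaling, the shares of every message sum to zero in $\mathcal G=\mathbb F_p^m$.

Lovász and Sauermann [18, Theorem 1.3], extending [17], construct tuples $(a^i_1,\dots,a^i_N)\in\mathcal G^N$, for $i\in[M]$, such that

$$a_1^{i_1}+\dots+a_N^{i_N}=0\iff i_1=\dots=i_N, \tag{13}$$

with

$$M\ge\Gamma^{\,m-O_{N,p}(\sqrt m)},\qquad \Gamma=\min_{0<z<1}\frac{1+z+\dots+z^{p-1}}{z^{(p-1)/N}} .$$

Substituting $z=2^{-\lambda}$ shows that $\log(p/\Gamma)=\gamma_p(\rho)$. By (13), the elements $a_n^1,\dots,a_n^M$ are distinct for each $n$.

Let $\sigma$ be an ordering of $\mathcal G$, and let $x\in\mathcal G$. Define $\tau_n(\sigma,x)$ as the first position $\tau$ such that $x+\sigma(\tau)\in\{a_n^1,\dots,a_n^M\}$. Let $\nu_n(\sigma,x)\in[M]$ be the index of the element so obtained. For uniform $\sigma$ and any $x$, the index $\nu_n$ is uniform, and

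$$\mathbb E\,\tau_n=\frac{|\mathcal G|+1}{M+1}\le\frac{|\mathcal G|}M .$$

*Queries.* The user draws a uniform $i\in[M]$. Database $n$ receives an ordering $\sigma_n$ that is uniform subject to $\nu_n(\sigma_n,\hat W_{\theta,n})=i$. In addition, database 1 receives an independent uniform table $\pi_1:[M]\to\mathbb F_2$. Database 2 receives the table $\pi_2$ that differs from $\pi_1$ only at $i$. Since $i$ is uniform, each query is uniform whatever the values of $\theta$ and $\hat W_\theta$. So the scheme is private.

*Answers.* For every $j$, database $n$ returns $\tau_n(\sigma_n,W_{j,n})$. Databases 1 and 2 also return the bit $\pi_n(\nu_n(\sigma_n,W_{j,n}))$.

*Decoding.* The user looks at the answers for $j=\theta$. It outputs $\hat W_\theta$ if the positions equal $\tau_n(\sigma_n,\hat W_{\theta,n})$ for all $n$ and the two bits differ. Otherwise it outputs $\bot$.

An unchanged message passes this test. Conversely, suppose the test is passed, and let $i_n=\nu_n(\sigma_n,W_{\theta,n})$. Equal positions mean equal shifts, so

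$$W_{\theta,n}-\hat W_{\theta,n}=a_n^{i_n}-a_n^i .$$

Summing over $n$ gives $\sum_na_n^{i_n}=0$. By (13), all the $i_n$ are equal. The two bits differ, so their common value is $i$. Hence $W_\theta=\hat W_\theta$, and the scheme is verified.

A positive integer random variable of mean $\mu$ has entropy at most $\log(e\mu)$. Therefore

$$D\le K\big(N\log(e|\mathcal G|/M)+2\big)\le K\big(Nm\,\gamma_p(\rho)+O_{N,p}(\sqrt m)\big).$$

This proves (5) and completes the proof of Theorem 2. ∎

## VI. Conclusions and Discussions

For one-round, zero-error private updating from MDS storage of rate above one half, the entropy of the change and the PIR capacity do not determine the download cost. In the setting of Corollary 1, syndrome decoding is optimal in the limit of many messages, yet it is wasteful by a factor of two for a fixed library size over large prime fields. For verified updating, the cost also depends on the characteristic of the field.

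The zero-error requirement, which is that of [4], matters here. For example, $N-k$ random linear checks of the stripes detect any fixed change except with probability at most $1/q$.

Theorem 1 is a limiting statement, and its proof needs very large $K$. With unrestricted answers, (9) becomes effective when $K$ is doubly exponential in the message size. If the answer tuple takes at most $2^d$ values for every choice of queries, the bound in (8) can be replaced by $2^d\eta$. Then $K\ge(N/\epsilon)^3\,4^d\,|\mathcal W|^5$ already gives the bounds of (3) up to a factor $(1-\epsilon)^2$. We do not know how many messages are really needed.

We also leave open the cost of unverified updating for fixed $K$ in small characteristic, the factor $K$ between (4) and (5), and the analogues of Theorems 1 and 2 for $2\le k\le N/2$.
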